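# Two-Point Bandit Convex Optimization in Non-stationary Environments without Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Known dynamic regret bounds for bandit convex optimization with two-point feedback scale with the Lipschitz constant of the losses. We ask what is possible when the convex losses are merely bounded. On a $d$-dimensional domain lying between balls of radii $r$ and $R$, we achieve expected dynamic regret $\tilde O\big(d^{3/4}\sqrt{T(R+P_T)/r}\big)$ against every comparator sequence of path-length $P_T$. More generally, we determine the minimax rate up to logarithmic factors, jointly in the dimension, the horizon, the path-length, the ratio $R/r\ge3$, and an optional Lipschitz constant $L\ge1/r$. The rate grows like $\sqrt L$ and then stops depending on $L$. A single algorithm attains it on every time interval, without knowing $P_T$ or $L$. The main tool is a damped two-point estimator, which lets experts that would need differently shrunken domains share one query point.

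## 1 Introduction

In bandit convex optimization (BCO) with two-point feedback, a player submits two points $y_t,y_t'$ of a convex set $\mathcal X\subset\mathbb R^d$ in round $t$. It observes the values of a convex loss $f_t$ at these points and pays their average. Its *dynamic regret* on an interval $I\subseteq[T]$, against comparators $u_t\in\mathcal X$, is

$$\text{D-Regret}_I=\sum_{t\in I}\Big(\frac{f_t(y_t)+f_t(y'_t)}2-f_t(u_t)\Big).$$

Non-stationarity is measured by the path-length $P_I=\sum_{t,t+1\in I}\|u_{t+1}-u_t\|$. We write $P_T$ when $I=[T]$.

Zhao, Wang, Zhang and Zhou (2019) obtained dynamic regret $O(\sqrt{T(1+P_T)})$ in this model without knowing $P_T$. They assume that the domain lies between two balls, that the losses are bounded, and that the losses are Lipschitz. Their two-point analysis uses the third assumption and makes no use of the second. This suggests the opposite question:

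> *What dynamic regret can two-point feedback achieve from boundedness alone?*

A bounded convex function can be arbitrarily steep near the boundary, so a tiny move of the comparator can change its loss by a constant. The usual remedy, due to Flaxman et al. (2005), is to play in $(1-\alpha)\mathcal X$, where the Lipschitz constant is $1/(\alpha r)$. Inserting this constant into the known bounds gives only $T^{3/4}(1+P_T)^{1/4}$. Moreover, the best $\alpha$ depends on $P_T$ and determines where the player queries, so it cannot simply be added to a grid search. Zhao et al. identify the same obstacle for the perturbation parameter in the one-point model.

We answer the question with matching bounds. For losses in $[0,1]$ with Lipschitz constant $L\in[1/r,\infty]$, put

$$\rho=\min\{R/r,\sqrt d\},\qquad Q=\rho+P/r,$$

$$\mathcal R(n,P)=\min\Big\{n,\ \ \sqrt{Lr\cdot d\rho Qn},\ \ (d\rho Q)^{1/3}n^{2/3},\ \ d^{3/4}\sqrt{Qn}\Big\}.\tag{1}$$

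Table 1 compares this rate with earlier results. Our contributions are the following.

- We give one algorithm whose expected dynamic regret is $\tilde O(\mathcal R(|I|,P_I))$ for every interval $I$ and every comparator sequence. It needs neither $P_I$ nor $L$.
- We prove a lower bound of $\Omega(\mathcal R(T,P)/\sqrt{\log d})$ for $d\ge5$ and $R\ge3r$. Hence every term of (1) is needed.
- We introduce a damped gradient estimator that takes over the role of the shrinkage parameter and can be tuned separately for each expert.

**Table 1.** Regret bounds for $r=1$, $R=O(1)$ and $L\ge1$.

| Losses | Feedback | Regret | Type | Reference |
|---|---|---|---|---|
| Lipschitz | two-point | $O(Ld\sqrt{T(1+P_T)})$ | dynamic | Zhao et al. (2019) |
| Lipschitz | two-point | $O(L\sqrt{dT(1+P_T)})$ | dynamic | He et al. (2025) |
| bounded, Lipschitz | two-point | $\tilde O(\sqrt{LdT(1+P_T)})$ | dynamic, all intervals | this work |
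| bounded | one-point | $\tilde O(d^{3/2}\sqrt T)$ | static | Bakhtiari et al. (2026) |
| bounded | two-point | $O(d^{1/4}T^{3/4}(1+P_T)^{1/4})$ | dynamic, $P_T$ known | He et al. (2025) with shrinkage |
| bounded | two-point | $\tilde O(d^{3/4}\sqrt{T(1+P_T)})$ | dynamic, all intervals | this work |

Section 2 discusses related work. Section 3 presents the estimator and the expert-algorithms, and Section 4 combines them. Section 5 states the lower bound and two extensions. Sections 6 and 7 prove the upper bounds, and Section 8 concludes. The appendices prove two preliminary lemmas and the lower bound.

## 2 Related Work

### 2.1 Bandit Convex Optimization

Agarwal et al. (2010) introduced two-point feedback. For Lipschitz losses its optimal static regret is of order $LR\sqrt{dT}$ (Duchi et al., 2015; Shamir, 2017).

Bounded losses without a Lipschitz condition are standard in the one-point model. There, Flaxman et al. (2005) proved a $T^{5/6}$ bound for gradient descent, which He and Zhang (2026) improved to $T^{3/4}$. Bakhtiari et al. (2026) obtain $\tilde O(d^{3/2}\sqrt T)$ with a second-order method. These results concern static regret. We know of no earlier minimax analysis of two-point feedback for this loss class.

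### 2.2 Dynamic Regret

Path-length bounds originate with Zinkevich (2003), and Zhang et al. (2018) obtained the optimal rate with gradient feedback. For two-point feedback, He et al. (2025) improved the dimension dependence of Zhao et al. (2019). Yu et al. (2026) and Wang et al. (2026) give bounds in terms of gradient variation and prediction error. All of these assume bounded gradients. Liu et al. (2025) study non-stationary BCO with one-point feedback.

Daniely et al. (2015) introduced guarantees on all intervals and showed that they are unattainable with ordinary bandit feedback. Lu et al. (2024) showed that additional queries restore them. Zhang et al. (2020) and Cutkosky (2020) combine interval and dynamic guarantees with gradient feedback.

The closest technical precedent is Sakaue (2026). With bounded gradient feedback, he bounds static regret through a mean width of the domain and the negative part of the linearized regret. He also rescales the gradients sent to base learners so as to cancel the mixing error. Our analysis has a cancellation of the same kind. In our setting the gradient is unbounded and unobserved, so the rescaling must be produced from a single directional measurement.

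## 3 Damped Bandit Descent

### 3.1 Assumptions

Let $\mathbb B$ be the Euclidean unit ball.

**Assumption 1 (Bounded Region).** The set $\mathcal X$ is compact and convex, and $r\mathbb B\subseteq\mathcal X\subseteq R\mathbb B$.

**Assumption 2 (Bounded Function Value).** Each $f_t:\mathcal X\to[0,1]$ is convex.

**Assumption 3 (Optional Lipschitz Continuity).** Each $f_t$ is $L$-Lipschitz for some $L\in[1/r,\infty]$. The value $L=\infty$ imposes no condition.

The player knows $\mathcal X$ and $T\ge2$. In the upper bounds, $f_t$ may depend on the queries of earlier rounds. Comparators are fixed in advance. The notation $\tilde O$ hides fixed powers of $\log(2dT)$.

Let $w(\mathcal X)=\mathbb E\max_{x\in\mathcal X}\langle z,x\rangle$, with $z\sim N(0,I)$, be the Gaussian width.

**Lemma 1.** *After an affine change of coordinates, $\mathbb B\subseteq\mathcal X\subseteq\bar R\mathbb B$ with $\bar R\le4d$, and $w(\mathcal X)\le3\rho\sqrt{d\ln(d+1)}$. A path of original length $P$ has length $\bar P\le2P/r$. If $R/r\le\sqrt d$, the change is division by $r$, so $\bar R=\rho$ and $\bar P=P/r$.*

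The algorithm works in these coordinates. We fix

$$\Lambda=\sqrt{2\ln(1000dT)},\qquad K=\sqrt d+\Lambda,\qquad\kappa=\frac1{24d\Lambda^2}.$$

### 3.2 Algorithm and Regret Analysis

**Probing.** Set $\delta=1/T$ and $h=1/(72d^2T^4)$. To *probe* at $x_t\in\mathcal X$ in direction $v$, draw independently $\xi_t$ uniformly from $\frac12\mathbb B$ and $U$ uniformly from $[-1,1]$. Submit

$$y_t=(1-\delta)x_t+\delta\xi_t,\qquad y_t'=y_t+hv/\|v\|,$$

with $y'_t=y_t$ if $v=0$. The response is

$$Y=(1-\delta)\|v\|\,\frac{f_t(y_t')-f_t(y_t)}h+U.$$

Define $g_t=(1-\delta)\nabla f_t(y_t)$, which exists almost surely.

**Lemma 2.** *Both queries are feasible, and for all $u\in\mathcal X$,*

$$\langle g_t,u-x_t\rangle\le1,\tag{2}$$

$$\tfrac12\big(f_t(y_t)+f_t(y_t')\big)-f_t(u)\le\min\{1,\langle g_t,x_t-u\rangle\}+2/T.\tag{3}$$

*Suppose that in every round, given the past, $v$ is independent of $\xi_t$ and $\mathbb E\|v\|\le9d$. Then replacing every response by $Y=\langle g_t,v\rangle+U$ changes the expected regret on any interval by at most $1$.*

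We call the process with these replaced responses the *ideal run*. Note that $\|g_t\|$ can be of order $T$.

**The damped estimator.** Given a *rate* $a\in(0,1/32]$ and a matrix $M\succeq aI$, draw $z\sim N(0,I)$ and probe in direction $M^{1/2}z$. Then form

$$b=\kappa\sqrt a\,\sin(\sqrt a\,Y)\,M^{-1/2}z.\tag{4}$$

**Lemma 3.** *In the ideal run, condition on $g=g_t$ and put $q=g^\top Mg$ and $\lambda=e^{-aq/2}\sin(\sqrt a)/\sqrt a$. Then*

$$\mathbb Eb=\kappa a\lambda g,\qquad\mathbb E[b^\top Mb]\le2(d+2)\kappa^2a(1-\lambda),\qquad\|b\|\le\kappa\|z\|.$$

*Moreover, $0<\lambda\le e^{-aq/2}$ and $1-\lambda\le a(q+1)/2$.*

The mean of $b$ is parallel to $g$, which is an instance of Bussgang's (1952) identity. What matters here is that the same quantity $1-\lambda$ controls both the bias and the variance.

**Expert-algorithms.** An expert $j$ outputs a point $x_t^j\in\mathcal X$ and a matrix $S_t^j\succeq0$, and then receives a vector $b_t$. We use two kinds.

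A *gradient expert* with step size $\eta$ starts at $0$. It uses $x^j_{t+1}=\mathrm{Proj}_{\mathcal X}[x_t^j-\eta b_t]$ and $S_t^j=\eta I$.

A *Steiner expert* starts with the function $W\equiv0$ on $\mathcal X$ and uses

$$W_{t+1}(x)=\min_{x'\in\mathcal X}\big\{W_t(x')+\langle b_t,x'\rangle+K\|x-x'\|\big\},$$

$$V_t(v)=\max_{x\in\mathcal X}\{\langle v,x\rangle-W_t(x)\},\qquad\Phi_t(v)=\mathbb E_{z\sim N(0,I)}V_t(v+z).$$

It outputs $x_t^j=\nabla\Phi_t(0)$ and $S_t^j=\nabla^2\Phi_t(0)$. The function $V_t$ is convex and its gradients lie in $\mathcal X$, so $x_t^j\in\mathcal X$ and $S_t^j\succeq0$. This is a Gaussian version of the Steiner point of a work function, used for convex body chasing by Sellke (2020); see also Argue et al. (2020). We analyze it by the smoothing method of Abernethy et al. (2014).

**Theorem 1.** *Start an expert at the beginning of an interval $J$ of the ideal run. Let $M_t\succeq S^j_t+aI$ be determined by the past, and let $\lambda_t$ be the value of $\lambda$ for $g_t$ and $M_t$. In each round, suppose the expert receives (4) with probability $p$, independently of $\xi_t$, and receives $0$ otherwise. Then, for comparators of path-length $\bar P$ on $J$,*

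$$\mathbb E\sum_{t\in J}\lambda_t\langle g_t,x_t^j-u_t\rangle\le\frac B{p\kappa a}+\mathbb E\sum_{t\in J}(1-\lambda_t).$$

*Here $B=(\bar R^2+4\bar R\bar P)/(2\eta)$ for a gradient expert, and $B=w(\mathcal X)+K\bar P+1$ for a Steiner expert.*

The Steiner expert has one further property. For the steep gradients that a bounded loss can have at its prediction, $g^\top S_t^jg$ grows essentially linearly in $\|g\|$.

**Proposition 1.** *For a Steiner expert, if $\langle g,x-x_t^j\rangle\le7$ for all $x\in\mathcal X$, then*

$$g^\top S_t^jg\le14\Lambda\|g\|+\|g\|^2/(125T).$$

## 4 Parameter-Free Damped Bandit Descent

Following Zhao et al. (2019), all experts learn from the gradient at one common point $x_t$. Without a Lipschitz bound this creates a difficulty. If $x_t$ is near the boundary, an expert in the interior receives very noisy gradients that say little about its own location.

Damping resolves this. Let $s=\langle g_t,x_t-x_t^j\rangle$. By (3) and Theorem 1, a round costs $\lambda s+2(1-\lambda)$, apart from the term involving $B$. This cost equals

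$$s-(1-\lambda)(s-2).$$

When $s$ is large, damping therefore *reduces* the cost. When $s$ is small, (2) shows that Proposition 1 applies, and little damping occurs on average.

**Expert pool.** Let $m=\lceil\log_2T\rceil$. We use the rates $\mathcal A=\{2^{-5},\dots,2^{-m-5}\}$ and the step sizes $\mathcal H=\{1,2^{-1},\dots,2^{-m-5}\}$. For each $0\le l\le m$, partition $[T]$ into consecutive *dyadic intervals* of length $2^l$, the last possibly shorter. For each such interval and each $a\in\mathcal A$, create the following experts with rate $a$, awake only on that interval:

- one gradient expert for each $\eta\in\mathcal H$;
- one Steiner expert;
- one *anchor*, which always outputs the point $0$ and the matrix $0$.

Exactly $N=(m+1)^2(m+8)$ experts are awake in each round. The anchors serve to bound the average size of $g_t$.

**Meta-algorithm.** We use a truncated version of Prod with multiple learning rates (Gaillard et al., 2014). Expert $j$ has rate $a_j$ and a weight $\omega_j$, initially $1$.

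> **Algorithm 1.** In each round $t$:
>
> 1. Set $x_t=\sum_ja_j\omega_jx_t^j\big/\sum_ja_j\omega_j$, summing over awake experts.
> 2. Draw an awake expert $j$ uniformly and toss a fair coin.
> 3. On heads, probe at $x_t$ in direction $x_t-x_t^j$, and multiply $\omega_j$ by $1+\min\{a_jY,1\}$.
> 4. On tails, probe at $x_t$ and send expert $j$ the vector (4), with $a=a_j$ and
> $$M=M_t^j:=S_t^j+a_jI+(x_t-x_t^j)(x_t-x_t^j)^\top.$$
> 5. Send $0$ to every awake expert that has not received a vector.

By convexity, the actual response is at least the ideal one. So (2) gives $Y\ge-2$ in step 3, and all weights stay positive.

**Theorem 2.** *Under Assumptions 1–3, for every interval $I\subseteq[T]$ and every comparator sequence, Algorithm 1 satisfies*

$$\mathbb E[\text{D-Regret}_I]=\tilde O\big(\mathcal R(|I|,P_I)\big).$$

**Remark 1.** For $L=\infty$ and $P_T=0$, the static regret is $\tilde O(d\sqrt T)$ on every convex body. It is $\tilde O(d^{3/4}\sqrt T)$ when $R/r=O(1)$.

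**Remark 2.** We treat the Gaussian expectations in the Steiner expert as exact and make no claim about running time.

## 5 Lower Bound and Extensions

### 5.1 Lower Bound

**Theorem 3.** *Let $d\ge5$, $R\ge3r$, $L\in[1/r,\infty]$, $T\ge1$ and $P\ge0$. There is a set $\mathcal X$ satisfying Assumption 1 with the following property. For every randomized two-point algorithm, there are a fixed loss sequence satisfying Assumptions 2 and 3 and a comparator sequence with $P_T\le P$ such that*

$$\mathbb E[\text{D-Regret}_{[T]}]\ge c\,\mathcal R(T,P)/\sqrt{\log d},$$

*where $c>0$ is universal.*

The proof is in Appendix B. The algorithm may know all the parameters, including $P$ and $L$.

**Remark 3.** Fix $R/r=3$ and a long horizon. Passing from $L=1/r$ to $L=\infty$ multiplies the minimax regret by $d^{1/4}$, up to logarithms. The dependence on $T$ and $P_T$ does not change.

### 5.2 Extension to an Anytime Algorithm

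Restart Algorithm 1 on epochs of lengths $2,4,8,\dots$. An interval ending at time $t$ meets $O(\log(2t))$ epochs, and $\mathcal R$ is nondecreasing in both arguments. Theorem 2 therefore holds without knowledge of the horizon, with $t$ in place of $T$ inside the logarithms.

### 5.3 Adaptive Regret

For a constant comparator, Theorem 2 gives expected regret $\tilde O(d^{3/4}\sqrt{\rho|I|})$ on every interval $I$. The algorithm is thus strongly adaptive, and no separate method is needed for this measure. By comparison, the two-point adaptive regret bound of Zhao et al. (2019) scales with $\sqrt{T\log T}$ and requires Lipschitz losses.

## 6 Analysis of Damped Bandit Descent

Write $\epsilon_0=e^{-\Lambda^2/2}$, so that $\bar R\epsilon_0\le1/(250T)$. Gaussian concentration gives

$$\mathbb E(\|z\|-K)_+\le\int_\Lambda^\infty e^{-t^2/2}\,dt\le\epsilon_0.\tag{5}$$

### 6.1 Proof of Lemma 3

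We have $Y=\langle M^{1/2}g,z\rangle+U$, and the first term has law $N(0,q)$. Hence $\mathbb E\cos(\sqrt aY)=\lambda$. This gives $1-\lambda\le a\mathbb EY^2/2\le a(q+1)/2$. The bounds $0<\lambda\le e^{-aq/2}$ follow from the definition.

Gaussian integration by parts gives $\mathbb E[\sin(\sqrt aY)z]=\sqrt a\lambda M^{1/2}g$, which proves the formula for $\mathbb Eb$. The norm bound follows from $M\succeq aI$.

For a standard normal $Z$ we have $\mathbb E[Z^2e^{itZ}]=(1-t^2)e^{-t^2/2}$. Therefore $\mathbb E[\cos(\sqrt aY)\|z\|^2]=\lambda(d-aq)$. Using $\sin^2\le2(1-\cos)$,

$$\mathbb E[b^\top Mb]=\kappa^2a\,\mathbb E[\sin^2(\sqrt aY)\|z\|^2]\le2\kappa^2a\big(d(1-\lambda)+aq\lambda\big).$$

Finally, $aq\lambda\le2\lambda\ln(1/\lambda)\le2(1-\lambda)$. ∎

### 6.2 Proof of Theorem 1

Number the rounds of $J$ as $1,\dots,n$ and put $u_{n+1}=u_n$. We claim that

$$\mathbb E\sum_t\langle b_t,x_t^j-u_t\rangle\le B+4\,\mathbb E\sum_tb_t^\top S_t^jb_t.\tag{6}$$

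By Lemma 3, the left side equals $p\kappa a\,\mathbb E\sum_t\lambda_t\langle g_t,x_t^j-u_t\rangle$. Since $S_t^j\preceq M_t$, the last term is at most $8(d+2)p\kappa^2a\,\mathbb E\sum_t(1-\lambda_t)$. As $8(d+2)\kappa\le1$, the theorem follows from (6).

**Gradient expert.** Projection is nonexpansive, so

$$2\eta\langle b_t,x_t^j-u_t\rangle\le\|x_t^j-u_t\|^2-\|x_{t+1}^j-u_t\|^2+\eta^2\|b_t\|^2.$$

Replacing $u_t$ by $u_{t+1}$ in the second square costs at most $4\bar R\|u_{t+1}-u_t\|$. Summing over $t$ proves (6).

**Steiner expert.** We first show that for every vector $b$,

$$\Phi_t(-b)\le\Phi_t(0)-\langle b,x_t^j\rangle+4b^\top S_t^jb+\bar R\epsilon_0+2\bar R\|b\|\,\mathbf 1\{\|b\|>1/\Lambda\}.\tag{7}$$

If $\|b\|>1/\Lambda$, this holds because $\Phi_t$ is $\bar R$-Lipschitz.

Suppose $0<\|b\|\le1/\Lambda$. Put $e=-b/\|b\|$, and let $z_\perp$ be a standard Gaussian vector in $e^\perp$. The function $\tau\mapsto\mathbb EV_t(z_\perp+\tau e)$ is convex and $\bar R$-Lipschitz. Its second derivative is therefore a nonnegative measure $\mu$ of mass at most $2\bar R$. With $\varphi$ the standard normal density,

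$$\frac{d^2}{ds^2}\Phi_t(se)=\int\varphi(\tau-s)\,\mu(d\tau).$$

Let $0\le s\le1/\Lambda$. For $\tau\le2\Lambda$ we have $\varphi(\tau-s)\le\exp(\tau s)\varphi(\tau)\le8\varphi(\tau)$. For $\tau>2\Lambda$ we have $\varphi(\tau-s)\le\epsilon_0$. So the second derivative is at most $8e^\top S_t^je+2\bar R\epsilon_0$, and Taylor's formula gives (7).

Next, by the definition of $W_{t+1}$,

$$\begin{aligned}V_{t+1}(v)&=\max_{x,x'\in\mathcal X}\big\{\langle v-b_t,x'\rangle-W_t(x')+\langle v,x-x'\rangle-K\|x-x'\|\big\}\\&\le V_t(v-b_t)+2\bar R(\|v\|-K)_+.\end{aligned}$$

By (5), it follows that

$$\Phi_{t+1}(0)\le\Phi_t(-b_t)+2\bar R\epsilon_0.\tag{8}$$

Initially $\Phi_1(0)=w(\mathcal X)$. Following the comparator path in the recursion for $W$ gives

$$\Phi_{n+1}(0)\ge-W_{n+1}(u_n)\ge-\sum_t\langle b_t,u_t\rangle-K\bar P.\tag{9}$$

It remains to bound the indicator term in (7). If $\|b_t\|>1/\Lambda$, the Gaussian vector in (4) satisfies $\|z\|>24d\Lambda\ge2K$. In that case $\|b_t\|\le\kappa\|z\|\le\|z\|-K$. By (5), the indicator term has expectation at most $2\bar R\epsilon_0$.

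Now sum (7) and (8) over $t$ and use (9). The expected error terms total at most $5T\bar R\epsilon_0\le1$, which proves (6). ∎

### 6.3 Proof of Proposition 1

We have $x_t^j=\mathbb E\nabla V_t(z)$ and, by Gaussian integration by parts, $S_t^j=\mathbb E[\nabla V_t(z)z^\top]$. Assume $g\ne0$ and put

$$A=7-\langle g,\nabla V_t(z)-x_t^j\rangle,\qquad Z=-\langle g,z\rangle/\|g\|.$$

Since $\nabla V_t(z)\in\mathcal X$, we have $0\le A\le7+2\bar R\|g\|$. Also $\mathbb EA=7$, and $Z$ is standard normal. Using $Z\le\Lambda+(Z-\Lambda)_+$ and $\mathbb E(Z-\Lambda)_+\le\epsilon_0$,

$$g^\top S_t^jg=\|g\|\,\mathbb E[AZ]\le\|g\|\big(7\Lambda+(7+2\bar R\|g\|)\epsilon_0\big).$$

The claim follows from $\epsilon_0\le\Lambda$ and $2\bar R\epsilon_0\le1/(125T)$. ∎

## 7 Analysis of the Parameter-Free Algorithm

A Steiner expert has $\operatorname{tr}S_t^j=\mathbb E\langle\nabla V_t(z),z\rangle\le\bar R\sqrt d$, and a gradient expert has $\operatorname{tr}S_t^j\le d$. Also $\|x_t-x_t^j\|\le8d$. Hence $\operatorname{tr}M_t^j\le81d^2$, and every probe direction satisfies $\mathbb E\|v\|\le9d$. By Lemma 2, it suffices to analyze the ideal run.

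Each awake expert receives each kind of probe with probability $p=1/(2N)$. Define

$$s_t^j=\langle g_t,x_t-x_t^j\rangle,\qquad\phi(\tau)=\ln(1+\min\{\tau,1\}),\qquad\psi_a(s)=\frac1a\,\mathbb E_U\,\phi\big(a(s+U)\big).$$

By (2), $s_t^j\ge-1$. The function $\psi_a$ is nondecreasing. Since $\phi(\tau)\ge\tau-\tau^2$ for $\tau\ge-1/2$,

$$\psi_a(s)\ge s-a(s^2+1)\qquad\text{for }s\ge-1.\tag{10}$$

### 7.1 The Meta-Regret

**Lemma 4.** *For every expert $j$ with interval $J$ and rate $a$,*

$$\mathbb E\sum_{t\in J}\psi_a(s_t^j)\le\frac{\ln(NT)}{pa},\qquad\mathbb E\sum_{t\in J}\min\{1,a\|g_t\|\}\le8a|J|+\frac{2\ln(NT)}p.$$

*Proof.* Consider the total weight of all experts, awake or not. It is initially at most $NT$. Given the past and $g_t$, its expected increase in round $t$ is at most $p\sum_ia_i\omega_is_t^i$, summed over awake experts. This sum is zero by the definition of $x_t$.

Hence the final weight of expert $j$ satisfies $\mathbb E\ln\omega_j\le\ln\mathbb E\omega_j\le\ln(NT)$. On the other hand, $\mathbb E\ln\omega_j=pa\,\mathbb E\sum_{t\in J}\psi_a(s_t^j)$. This proves the first bound.

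Now consider the anchor with the same interval and rate. Its value of $s$ is $\langle g_t,x_t\rangle$, which is at least $\|g_t\|-1$ by (2) and $\mathbb B\subseteq\mathcal X$. The function $\phi$ is nondecreasing and $2$-Lipschitz on $[-1/2,\infty)$, so

$$a\psi_a(\langle g_t,x_t\rangle)\ge\phi(a\|g_t\|-2a)\ge\tfrac12\min\{1,a\|g_t\|\}-4a.$$

The first bound, applied to the anchor, gives the second. ∎

### 7.2 The Cost of Damping

**Lemma 5.** *Let $0<a\le1/32$, $s\ge-1$ and $0\le\lambda\le e^{-as^2/2}$. Then*

$$\lambda s+2(1-\lambda)\le\psi_a(s)+37a+3(1-\lambda)\mathbf 1\{s\le6\}.$$

*Proof.* The left side equals $s-(1-\lambda)(s-2)$. If $s\le6$, it is at most $s+3(1-\lambda)$, and (10) gives $s\le\psi_a(s)+37a$.

For $s>6$ we use $\lambda\le1/(1+as^2/2)$. If $as^2\le2$, then $1-\lambda\ge as^2/4$. The left side is then at most $s-as^2\le\psi_a(s)+a$.

If $as^2>2$, the left side is at most

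$$2+\frac s{1+as^2/2}\le2+(2a)^{-1/2}.$$

By monotonicity and (10), $\psi_a(s)\ge\psi_a(\sqrt{2/a})\ge2(2a)^{-1/2}-2-a$. The claim follows because $(2a)^{-1/2}\ge4$. ∎

### 7.3 Proof of Theorem 2

Every interval is a disjoint union of $O(\log T)$ dyadic intervals, and $\mathcal R$ is nondecreasing in both arguments. It therefore suffices to treat a dyadic interval $J$. Let $n=|J|$ and $Q=\rho+P_J/r$.

Fix an expert $j$ on $J$ with rate $a$. Assume that it is a Steiner expert, or that $R/r\le\sqrt d$ and it is a gradient expert with $\eta\le\max\{a,1/(Lr)\}$. In both cases,

$$s_t^j\le6\quad\Longrightarrow\quad g_t^\top S_t^jg_t\le14\Lambda\|g_t\|+a\|g_t\|^2.\tag{11}$$

For a Steiner expert, (2) gives $\langle g_t,x-x_t^j\rangle\le1+s_t^j\le7$ for all $x\in\mathcal X$. Proposition 1 and $a\ge1/(64T)$ then give (11). For a gradient expert, (11) follows from $\|g_t\|\le Lr$.

By the choice of $M_t^j$,

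$$g_t^\top M_t^jg_t=g_t^\top S_t^jg_t+a\|g_t\|^2+(s_t^j)^2.$$

Hence $\lambda_t\le e^{-a(s_t^j)^2/2}$, and Lemma 5 applies. When $s_t^j\le6$, Lemma 3 and (11) also give

$$1-\lambda_t\le\min\{1,\ 7\Lambda a\|g_t\|+a^2\|g_t\|^2+19a\}\le8\Lambda\min\{1,a\|g_t\|\}+19a.\tag{12}$$

The minimum of two numbers is at most any convex combination of them. Thus

$$\min\{1,\langle g_t,x_t-u_t\rangle\}\le\lambda_t\langle g_t,x_t^j-u_t\rangle+\lambda_ts_t^j+(1-\lambda_t).$$

Apply (3) and Theorem 1, and then Lemma 5 and (12):

$$\begin{aligned}\mathbb E[\text{D-Regret}_J]&\le2+\frac B{p\kappa a}+\mathbb E\sum_{t\in J}\big(\lambda_ts_t^j+2(1-\lambda_t)\big)\\&\le2+\frac B{p\kappa a}+94an+\mathbb E\sum_{t\in J}\Big(\psi_a(s_t^j)+24\Lambda\min\{1,a\|g_t\|\}\Big).\end{aligned}$$

By Lemma 4 and $B\ge1/2$,

$$\mathbb E[\text{D-Regret}_J]=\tilde O\big(dB/a+an\big).\tag{13}$$

We now choose the expert, using Lemma 1 to bound $B$.

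| Expert | Bound on $B$ | Balancing rate $a^*$ | Resulting bound $a^*n$ |
|---|---|---|---|
| Steiner | $\tilde O(\sqrt d\,Q)$ | $(d^{3/2}Q/n)^{1/2}$ | $d^{3/4}\sqrt{Qn}$ |
| gradient, $\eta=a$ | $2\rho Q/a$ | $(d\rho Q/n)^{1/3}$ | $(d\rho Q)^{1/3}n^{2/3}$ |
| gradient, $\frac1{2Lr}<\eta\le\frac1{Lr}$ | $4Lr\rho Q$ | $(Lr\,d\rho Q/n)^{1/2}$ | $\sqrt{Lr\,d\rho Qn}$ |

In each row $a^*\ge T^{-1/2}$. If $a^*\le1/32$, then $\mathcal A$ contains a rate within a factor of two of $a^*$, and (13) is $\tilde O(a^*n)$. If $a^*>1/32$, the trivial regret bound $n$ is at most $32a^*n$. The step size in the last row exists when $Lr\le T$, and otherwise that row's bound exceeds $n$.

The last two rows require $R/r\le\sqrt d$. If $R/r>\sqrt d$, then $\rho=\sqrt d$. The second term of (1) is then at least the fourth, and the third is a weighted geometric mean of the first and the fourth. So the Steiner expert and the trivial bound suffice. ∎

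## 8 Conclusion and Future Work

Two-point feedback achieves dynamic regret of order $\sqrt{T(1+P_T)}$, up to logarithms, for bounded convex losses with no Lipschitz condition. The rate (1) is attained on all intervals by one parameter-free algorithm. Up to logarithms, it is optimal over domains with given $d\ge5$ and $R/r\ge3$.

Our lower bound concerns the worst such domain, and a particular domain may admit a smaller rate. Other open directions are an efficient implementation of the Steiner expert, high-probability bounds, and the exact logarithmic factors.

## Appendix A. Preliminaries

### A.1 Proof of Lemma 1

If $R/r\le\sqrt d$, divide by $r$ and use $w(\rho\mathbb B)\le\rho\sqrt d$.

Otherwise write $\mathcal X=c+A\mathcal X_0$, where $A$ is symmetric positive definite and the maximum-volume ellipsoid inside $\mathcal X_0$ is $\mathbb B$. John's theorem gives $\mathcal X_0\subseteq d\mathbb B$. Barthe (1998) proved that among convex bodies in this position, the regular simplex has the largest mean width. That simplex has $d+1$ vertices of norm $d$, so $w(\mathcal X_0)\le d\sqrt{2\ln(d+1)}$.

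Put $D=(A+rI)/2$ and use the coordinates $D^{-1}(x-c/2)$. Since

$$c/2+D\mathbb B\subseteq\tfrac12(c+A\mathbb B)+\tfrac12r\mathbb B\subseteq\mathcal X,$$

the new body contains $\mathbb B$. It is a translate of $D^{-1}A\mathcal X_0$, and $\|D^{-1}A\|\le2$. Its diameter is therefore at most $4d$. Its Gaussian width is at most $2w(\mathcal X_0)$, by the Sudakov–Fernique inequality. Finally, $\|D^{-1}\|\le2/r$ gives the bound on path-lengths. ∎

### A.2 Proof of Lemma 2

We drop the index $t$. By convexity, $(1-\delta)x+\delta\mathbb B\subseteq\mathcal X$. Both queries lie in the concentric ball of radius $3\delta/4$. On that ball $f$ is $(4/\delta)$-Lipschitz, since it is convex with values in $[0,1]$.

The function $F(u)=f((1-\delta)u+\delta\xi)$ is convex from $\mathcal X$ to $[0,1]$, and $g$ is a subgradient of $F$ at $x$. This gives (2) and $F(x)-F(u)\le\min\{1,\langle g,x-u\rangle\}$. We also have $F(x)=f(y)$, $F(u)\le f(u)+\delta$ and $\frac12(f(y')-f(y))\le2h/\delta\le\delta$. These prove (3).

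Now fix $v\ne0$ and put $e=v/\|v\|$. By convexity, almost surely

$$0\le\frac{f(y')-f(y)}h-\langle\nabla f(y),e\rangle\le\langle\nabla f(y')-\nabla f(y),e\rangle.$$

The points $y$ and $y'$ are uniform on balls of radius $\delta/2$ whose centers are $h$ apart. These balls contain a common ball of radius $(\delta-h)/2$, so the two laws are within total variation distance $dh/\delta$. The right side therefore has expectation at most $8dh/\delta^2$.

Consequently, the actual and ideal responses differ by at most $9d\cdot8dh/\delta^2=T^{-2}$ in expectation. Shifting $U$ by $\Delta$ changes its law by at most $|\Delta|/2$ in total variation. The two runs can thus be coupled to agree in all rounds with probability at least $1-1/(2T)$. Regret lies in $[-T,T]$, so the two expectations differ by at most $1$. ∎

## Appendix B. Proof of the Lower Bound

The losses will be rare steep hinges near one face of the domain. We use Assouad's method, with a chi-square contraction argument in the style of Acharya et al. (2020). By scaling, assume $r=1$. Notation in this appendix is local.

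**The domain.** Put $k=d-1$, $\varrho=\frac12\min\{R,\sqrt k\}$ and $\beta=\varrho/\sqrt k$. Then

$$\varrho\ge1,\qquad\rho/3\le\varrho\le\rho/2,\qquad d^{-1/2}\le\beta\le\min\{1/2,\ \rho/\sqrt d\}.$$

Write $x=(x_0,\bar x)\in\mathbb R\times\mathbb R^k$, and let

$$\mathcal X=\operatorname{conv}(\mathbb B\cup\mathcal F),\qquad\mathcal F=\{2\}\times[-\beta,\beta]^k.$$

Since $4+\varrho^2\le R^2$, Assumption 1 holds. Every $x\in\mathcal X$ satisfies $x_0\in[-1,2]$, $\|\bar x\|\le\varrho$ and $\|x\|_1\le d$.

**The losses.** Fix $\theta\in\{\pm1\}^k$, $\varepsilon\in(0,1/2]$, and an integer $l\ge1$ with $\gamma:=\beta\sqrt l\le1/2$. In particular $l\le k$. In each round, draw independently:

- a uniform subset $A\subseteq[k]$ of size $l$;
- signs $\sigma_1,\dots,\sigma_k$ with $\mathbb E\sigma_i=\varepsilon\theta_i$;
- a Bernoulli variable $\chi$ of mean $\gamma$;
- uniform variables $\zeta\in[-1/d,1/d]^d$, $\mu\in[1/2,3/2]$ and $\nu\in[0,1]$.

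Let $v\in\mathbb R^k$ have coordinates $v_i=\sigma_i\mathbf 1\{i\in A\}/\sqrt l$. Define

$$H(x)=\frac{(x_0+\langle v,\bar x\rangle-2+\gamma)_+}\gamma,\qquad F(x)=\chi H(x)-x_0+\langle\zeta,x\rangle,\qquad f=\frac{\mu F+\nu+5}{12}.$$

On $\mathbb B$ we have $H=0$, because $\sqrt2<2-\gamma$. On $\mathcal F$ we have $|\langle v,\bar x\rangle|\le\gamma$, so $H=1+\langle v,\bar x\rangle/\gamma\in[0,2]$. By convexity, $0\le H\le2$ on $\mathcal X$. Hence $F\in[-3,4]$, and $f$ is convex with values in $[0,1]$.

The function $F$ has Lipschitz constant at most $\sqrt2/\gamma+2\le2.5/\gamma$. So $f$ is $1/(3\gamma)$-Lipschitz.

Since $(\tau)_+\ge\tau$ and $\mathbb Ev=\varepsilon\sqrt l\,\theta/k$, we have $\mathbb EF(x)\ge\gamma-2+\varepsilon\sqrt l\langle\theta,\bar x\rangle/k$, with equality on $\mathcal F$. For the comparator $u=(2,-\beta\theta)$, this gives

$$\mathbb E[f(x)-f(u)]\ge\frac{\varepsilon\gamma}{12}\Big(1+\frac{\langle\theta,\bar x\rangle}{\varrho\sqrt k}\Big).\tag{14}$$

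**Information in one round.** Fix two queries $y,y'$. Let $q$ be the density of the feedback under $\theta$, and let $q_i$ be its density when $\theta_i$ is flipped. With $\Gamma=36(1+\ln(3d^2))$, we claim that

$$\sum_{i=1}^k\mathrm{KL}(q\,\|\,q_i)\le\frac{16\,\Gamma\gamma l\varepsilon^2}k.\tag{15}$$

Let $Z=(\chi,\chi v)$. The conditional density $\pi(o\mid Z)$ of the feedback does not depend on $\theta$. We first find an envelope $\bar\pi$ with $\pi(\cdot\mid Z)\le\bar\pi$ for all $Z$ and $\int\bar\pi\le\Gamma$.

Let $\ell=\|y'-y\|$ and $G=F(y')-F(y)$. The feedback is equivalent to the pair

$$O_1=\mu F(y)+\nu,\qquad O_2=\mu G.$$

Given all variables except $\nu$, the density of $O_1$ is at most $1$ and is supported in $[-5,7]$. This settles the case $\ell=0$, where only $O_1$ is observed. For $\ell>0$, the density of $O_2$ given $Z$ obeys three bounds.

1. It is at most $d^{3/2}/\ell$. Indeed, $\langle\zeta,y'-y\rangle$ has density at most $d/(2\|y'-y\|_\infty)$, and $\mu\ge1/2$.
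2. At the point $o$ it is at most $3/(2|o|)$. Indeed, given $G$, the variable $\mu G$ has density $1/|G|$ on a set where $|o|\le3|G|/2$.
3. It vanishes for $|o|>4.5\sqrt d\,\ell$, because $|G|\le2.5\ell/\gamma$ and $\gamma\ge d^{-1/2}$.

The minimum of these bounds integrates to $3+3\ln(3d^2)$. Multiplying it by the indicator of $o_1\in[-5,7]$ gives the envelope $\bar\pi$.

Flipping $\theta_i$ multiplies the probability of $Z$ by $1-\tau_i\in[1/3,3]$, where

$$\tau_i=\chi\mathbf 1\{i\in A\}\frac{2\varepsilon\theta_i\sigma_i}{1+\varepsilon\theta_i\sigma_i}.$$

Given $\chi$ and $A$, the $\tau_i$ are independent and centered. They are therefore orthogonal, and $\mathbb E\tau_i^2\le16\gamma l\varepsilon^2/(3k)$. Since $q(o)-q_i(o)=\mathbb E[\tau_i\pi(o\mid Z)]$, Bessel's inequality gives

$$\sum_i(q(o)-q_i(o))^2\le\frac{16\gamma l\varepsilon^2}{3k}\,\mathbb E[\pi(o\mid Z)^2]\le\frac{16\gamma l\varepsilon^2}{3k}\,\bar\pi(o)q(o).$$

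Finally, $q_i\ge q/3$ implies $\mathrm{KL}(q\|q_i)\le\int(q-q_i)^2/q_i\le3\int(q-q_i)^2/q$. This proves (15).

**One block.** Draw $\theta$ uniformly and use it for at most $n$ rounds. Condition on the player's random seed and on everything before the block. Suppose that

$$\gamma^3\varepsilon^2\le\Theta:=\frac{k\varrho^2}{128\,\Gamma n}.\tag{16}$$

Since $l=\gamma^2k/\varrho^2$, the right side of (15) is at most $k/(8n)$.

Let $O$ be the feedback in the block before some round. Let $\mathbb P_\theta$ be its law, and let $\theta^i$ be $\theta$ with coordinate $i$ flipped. The chain rule gives $\sum_i\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^i})\le k/8$. By Pinsker's inequality and Cauchy–Schwarz,

$$\mathbb E\big\|\mathbb E[\theta\mid O]\big\|^2\le\sum_i\mathbb E\big|\mathbb E[\theta_i\mid O]\big|\le\sum_i\mathbb E_\theta\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^i})\le\frac k4.$$

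Each query $x$ of that round is a function of $O$ with $\|\bar x\|\le\varrho$. Hence $|\mathbb E\langle\theta,\bar x\rangle|\le\varrho\sqrt k/2$. By (14), the expected regret in every round is at least $\varepsilon\gamma/24$.

**Choice of parameters.** Put

$$\gamma_0=\min\big\{\tfrac12,\ \max\{\beta,\,1/L,\,\Theta^{1/3}\}\big\},\qquad l=\lfloor\gamma_0^2/\beta^2\rfloor,\qquad\varepsilon=\min\big\{\tfrac12,\sqrt{\Theta/\gamma^3}\big\}.$$

Then $l\ge1$, $\gamma_0/\sqrt2\le\gamma\le\gamma_0$, and (16) holds. Since $L\ge1$, we have $\gamma\ge1/(3L)$, so Assumption 3 holds. Moreover, for a universal $c_1>0$,

$$\varepsilon\gamma=\min\big\{\gamma/2,\sqrt{\Theta/\gamma}\big\}\ge c_1\min\big\{1,\ \sqrt{L\Theta},\ \Theta^{1/3},\ \sqrt{\Theta/\beta}\big\}.\tag{17}$$

Split $[T]$ into blocks of length $n=\lceil T/n_0\rceil$, where $n_0=1+\lfloor P/(2\varrho)\rfloor$, and use an independent $\theta$ in each block. There are at most $n_0$ blocks, and the comparator moves by at most $2\varrho$ between consecutive blocks. So $P_T\le P$.

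Since $n_0\ge Q/(2\rho)$, we have $\Theta\ge(c_2/\Gamma)\min\{1,d\rho Q/T\}$ for a universal $c_2>0$. Substitute this bound and $1/\beta\ge\sqrt d/\rho$ into (17). The expected total regret is then at least $c\,\mathcal R(T,P)/\sqrt{\log d}$.

The losses and comparators were drawn independently of the player. Some fixed realization of them therefore satisfies the same bound. ∎
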